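# On the dimensions in which controllability of one-input linear systems on nonnilpotent, solvable Lie groups is an algebraic property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear control systems with one unrestricted input on simply connected, nonnilpotent, solvable Lie groups. In dimension three it is known that, under the LARC, the drift decides controllability. We show that this fails in dimension four, even under the ad-rank condition. We characterize controllability up to dimension five, where it is still described by polynomial equations and inequalities in the data, and we prove that no such description exists in any higher dimension. In dimension six we give a rational line of systems whose controllability threshold is transcendental.

## 1 Introduction

Linear control systems on Lie groups were introduced by Markus [12] and by Ayala and Tirao [3]. By Jouan's equivalence theorem [10], they and their projections to homogeneous spaces model a large class of control-affine systems. For a classical linear system with unrestricted inputs, controllability is a rank condition. On a nonabelian group the Lie algebra rank condition (LARC) is only necessary, and one asks what must be added to it.

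The known answers are mostly spectral. Da Silva [6] proved that a system on a solvable group is controllable if its reachable set is open and the derivation of its drift has imaginary spectrum; the openness hypothesis is weakened in [7]. Dath and Jouan [9] settled the two-dimensional solvable group and the three-dimensional Heisenberg group. On the latter, the ad-rank condition also enters the answer. Ayala and Da Silva [2] treated the nonnilpotent solvable groups of dimension three, and bounded controls on these groups are studied in [8]. For one input, the criterion of [2] consists of the LARC and a condition on the derivation alone. For right-invariant systems, Sachkov [13] obtained an algebraic classification up to dimension six.

Here we determine how far the one-input result of [2] extends. For systems with one unrestricted input on simply connected, nonnilpotent, solvable groups, there are two sharp limits.

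- **Three is the last dimension up to which the LARC and the drift decide controllability.** In dimension four, systems with the same drift, all satisfying the ad-rank condition, can behave differently (Theorem 4.8).
- **Five is the last dimension in which an algebraic criterion exists.** Up to dimension five, controllability is equivalent to the LARC, a spectral condition, and the absence of quotients from five explicit families (Theorem 4.1). In every dimension from six on, there are a group and a drift whose controllable control vectors do not form a semialgebraic set (Theorem 4.8).

The second statement rules out every criterion built from ranks, Jordan forms and polynomial relations among eigenvalues and structure constants. This way of measuring a problem goes back to Arnold [1]. Our classification does not cover several inputs or groups that are not simply connected.

Section 2 collects the background and proves a lemma for lifting controllability from a quotient. Section 3 gives normal forms and the model systems. Section 4 contains the classification, proved case by case, and then the examples.

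## 2 Preliminaries

### 2.1 Notations

All Lie groups are connected, simply connected and solvable, so their connected Lie subgroups are closed. For $X\in\mathfrak g$ we write $gX$ and $Xg$ for the associated left- and right-invariant vector fields. The mean of a periodic function $h$ is $\langle h\rangle$. The symbol $\mathbb E$ denotes the mean with respect to a finitely supported probability measure on $\mathbb R$.

### 2.2 Linear vector fields and decompositions

A vector field $\mathcal X$ on $G$ is *linear* if its flow $\varphi_t$ consists of automorphisms. The formula $(d\varphi_t)_e=e^{t\mathcal D}$ identifies linear vector fields with derivations $\mathcal D$ of $\mathfrak g$. The inner derivation $\operatorname{ad}x$ corresponds to the field $xg-gx$. Every derivation maps $\mathfrak g$ into its nilradical $\mathfrak n$, and we put $N=\exp\mathfrak n$.

Let $\mathfrak g^0$ and $\mathfrak g^-$ be the sums of the generalized eigenspaces of $\mathcal D$ for eigenvalues with zero and negative real part. The corresponding connected subgroups $G^0$ and $G^-$ are $\varphi$-invariant and meet trivially [6, Proposition 2.9].

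### 2.3 Linear control systems

We denote by $\Sigma(\mathcal X,Y)$ the system
$$\dot g=\mathcal X(g)+u\,gY,\qquad u\in L^\infty_{\rm loc}(\mathbb R,\mathbb R).$$
Let $\mathcal A(g)$ be the reachable set from $g$, and put $\mathcal A=\mathcal A(e)$ and $\mathcal C=\operatorname{cl}\mathcal A$. The system is *controllable* if $\mathcal A(g)=G$ for all $g$. Its solutions satisfy
$$\phi(t,hg,u)=\varphi_t(h)\,\phi(t,g,u).\tag{1}$$
Hence $h\mathcal C\subset\mathcal C$ whenever the whole $\varphi$-orbit of $h$ lies in $\mathcal C$.

The *LARC* holds if no proper $\mathcal D$-invariant subalgebra contains $Y$. The *ad-rank condition* holds if the vectors $\mathcal D^kY$ span $\mathfrak g$. The LARC is necessary for controllability. Under it, reachable sets have interior points, and a dense reachable set is all of $G$ [11, Chapter 3].

**2.1 Theorem** ([3, Theorem 3.5], [6, Theorem 3.7])**:** *Under the ad-rank condition, $G^0\subset\mathcal A$.*

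Every $\mathcal D$-invariant ideal defines a *quotient* system, which inherits the LARC and controllability. Two systems are *equivalent* if an isomorphism of Lie algebras matches their derivations and their control vectors up to nonzero real factors. Equivalence preserves controllability.

We also use the standard extension technique [11, Chapter 3]. Suppose that, in global coordinates $(p,v)$, the control field is $\partial/\partial p$ and $\dot v=f(v,p)$. A closed set that is forward invariant for the system is then invariant under jumps of $p$ and under the forward flow of every field $\mathbb E f(\cdot,p)$. Concatenations of these motions and ordinary trajectories are called *generalized controls*.

Now let $\mathbb RZ$ be an ideal with $\mathcal DZ=\mu Z$ and $\mu\le0$. Put $G_Z=\exp\mathbb RZ$ and
$$H=G^0\ \text{ if }\mu<0,\qquad H=\{e\}\ \text{ if }\mu=0.$$
The system projects to $H\backslash G$. Since $H\cap G_Z=\{e\}$, this space is a union of lines $b\mapsto Hg\exp(bZ)$, called *fibres*. A *cycle* is a generalized control of positive duration that maps some fibre onto itself by a translation $b\mapsto b+b_0$. Its *sign* is the sign of $b_0$.

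**2.2 Lemma:** *Assume that the LARC holds and that the quotient on $G/G_Z$ is controllable. If the image of $\mathcal C$ in $H\backslash G$ is unbounded above in some fibre and unbounded below in some fibre, then the system is controllable. This applies whenever there are cycles of both signs.*

**Proof:** We first show that $H\subset\mathcal C$, by an induction modelled on [6]. Let $\mu<0$. Refining the derived series of $\mathfrak g^0$ gives connected $\varphi$-invariant subgroups
$$\{e\}=H_0\triangleleft H_1\triangleleft\dots\triangleleft H_r=G^0$$
such that the flow induced on each quotient is trivial or a plane rotation. Suppose $H_i\subset\mathcal C$ and let $h\in H_{i+1}$. There is $k\in G_Z$ with $hk\in\mathcal A$. For arbitrarily large $t$ we have $\varphi_t(h)\in H_ih$, and so $h\varphi_t(k)\in H_i\mathcal C=\mathcal C$. Since $\varphi_t(k)\to e$, we get $h\in\mathcal C$.

Thus $H\mathcal C=\mathcal C$. The image of $\mathcal C$ is therefore closed, and it is forward invariant and meets every fibre. Repeating a cycle shows that it is unbounded in the corresponding direction.

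By (1), controls map cosets of $G_Z$ to cosets by increasing affine maps. Every coset can be steered to $G_Z$, so $\mathcal C\cap G_Z$ is unbounded on both sides and contains an interval. If $\mu<0$, applying $\varphi_t$ gives $G_Z\subset\mathcal C$. If $\mu=0$, the same holds because $\mathcal C\cap G_Z$ is a semigroup. Hence $\mathcal C\supset G_Z\mathcal A=G$.

Finally, every point can be steered to some $k\in G_Z$, and $e\in\operatorname{cl}\mathcal A(k)$. Indeed $\varphi_t(k)\to e$ if $\mu<0$, and $\mathcal A(k)=k\mathcal A$ if $\mu=0$. So all reachable sets are dense. $\square$

**2.3 Lemma:** *Let $\mu<0$ and let $\mathbb RL\ne\mathbb RZ$ be an ideal with $\mathcal DL=aL$. Assume that $a=0$ or that $L$ is central in $\mathfrak g$. Then each cycle of the quotient by $\mathbb RL$ gives a cycle of the same sign for the original system.*

**Proof:** If $a=0$, then $L\in\mathfrak g^0$ and the two homogeneous spaces coincide. Otherwise the cycle, of duration $\tau$, sends $Hg$ to $Hg\exp(b_0Z+l_0L)$ for some $l_0$. By (1), it preserves the fibre through $Hg\exp(lL)$, where $e^{a\tau}l+l_0=l$, and translates it by $b_0$. $\square$

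## 3 Solvable Lie groups with one-input systems

From now on $G$ is nonnilpotent and the LARC holds. Since $\mathbb RY+\mathfrak n$ is a $\mathcal D$-invariant subalgebra, $\mathfrak g=\mathbb RY\oplus\mathfrak n$. As in [2], put
$$\theta=\operatorname{ad}Y|_{\mathfrak n},\qquad \xi=\mathcal DY,\qquad \Lambda_s=\int_0^se^{r\theta}\,dr.$$
Writing $g=n\exp(sY)$, the system becomes
$$\dot s=u,\qquad \dot n=\mathcal X(n)+n\,\Lambda_s\xi.\tag{2}$$
On $V=\mathfrak n/[\mathfrak n,\mathfrak n]$ the maps $\theta$ and $\mathcal D$ commute. A subalgebra of $\mathfrak n$ that maps onto $V$ equals $\mathfrak n$. So, given $\mathfrak g=\mathbb RY\oplus\mathfrak n$, the LARC says exactly that $\xi$ is *cyclic*: the vectors $\theta^j\mathcal D^k\xi$ span $V$.

### 3.1 Roots

**3.1 Lemma:** *There are decompositions $Y=T+y$ and $\mathcal D=\mathcal D_0-\operatorname{ad}x$, and a Lie algebra grading $\mathfrak n_{\mathbb C}=\bigoplus\mathfrak n_{\lambda,\alpha}$, with the following properties. The maps $\operatorname{ad}T$ and $\mathcal D_0$ preserve $\mathfrak n_{\lambda,\alpha}$, their only eigenvalues there are $\lambda$ and $\alpha$ respectively, and*
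$$\mathcal D_0T\in\mathfrak n_{0,0},\qquad y\in\sum_{\alpha\neq0}\mathfrak n_{0,\alpha},\qquad x\in\sum_{\lambda\ne0}\mathfrak n_{\lambda,\alpha}.$$

**Proof:** The derived algebra of $\hat{\mathfrak g}=\mathbb R\mathcal D\ltimes\mathfrak g$ lies in $\mathfrak n$. The Fitting decomposition of $\operatorname{ad}Y$ on $\hat{\mathfrak g}$ gives $\mathcal D=\mathcal D_0-x$, with $\mathcal D_0$ in the generalized kernel $\mathfrak e$, which is a subalgebra. The Fitting decomposition of $\operatorname{ad}\mathcal D_0$ on $\mathfrak e$ gives $Y=T+y$, with $T$ in the generalized kernel.

Let $\mathfrak n_{\lambda,\alpha}$ be the generalized $\alpha$-eigenspace of $\mathcal D_0$ inside the generalized $\lambda$-eigenspace of $\theta$. Generalized eigenspaces of a derivation form a grading. Moreover, $\operatorname{ad}T$ and $\theta$ agree on the quotients of the lower central series of $\mathfrak n$. These two facts give the assertions. $\square$

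We call the pairs $(\lambda,\alpha)$ that occur *roots*. The roots of $V$ are the joint eigenvalues of $(\theta,\mathcal D)$ on $V$, and we denote the generalized eigenspaces by $V_{\lambda,\alpha}$. The *spectral condition* (S) asks the following of every root of $V$.

- **(S1)** If $\lambda\in i\mathbb R\setminus\{0\}$, then $\alpha\in i\mathbb R\setminus\{0\}$.
- **(S2)** If $\lambda,\alpha$ are real and $\alpha\neq0$, then $\theta=0$ on $V_{\lambda,\alpha}$.
- **(S3)** If $\lambda$ is real and $\alpha=0$, then $\lambda$ is a simple eigenvalue of $\theta$ on $V/\mathcal DV$. All other eigenvalues there are nonreal, with real part outside the closed interval between $0$ and $\lambda$.

On $V$, the map $\theta$ is determined by $\mathfrak g$ up to a real factor. So (S) depends only on the group and the drift.

### 3.2 The model systems

Each model is given by a Lie algebra, a derivation $\mathcal D=\mathcal D_0-\operatorname{ad}x$ and a vector $Y$. Unlisted brackets and unlisted values of $\mathcal D_0$ are zero.

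**(i)** $J_n(c_1,\dots,c_n)$ has basis $T,P,Z_0,\dots,Z_n$. With $Z_{n+1}=0$ and $c_0=1$,
$$[T,Z_j]=Z_j,\quad [P,Z_j]=Z_{j+1},\quad \mathcal D_0P=-P,\quad \mathcal D_0Z_j=-jZ_j,$$
and $x=\sum c_jZ_j$, $Y=T+P$. We associate with it the polynomials
$$F_j(p)=\sum_{i=0}^jc_{j-i}\frac{p^i}{i!}.$$

**(ii)** $K(c_1,c_2)$ has basis $T,P,Q,Z,W$, with
$$[T,Q]=Q,\quad[T,Z]=Z,\quad[T,W]=2W,\quad[P,Q]=Z,\quad[Q,Z]=W.$$
Here $\mathcal D_0=-1$ on $P,Z,W$, and $x=Q+c_1Z+c_2W$, $Y=T+P$.

**(iii)** $B(\mu,d,b,f)$ has basis $T,L,P,R,Z$, with $[T,L]=L$, $[P,R]=Z$ and
$$\mathcal D_0T=fZ,\quad \mathcal D_0P=R,\quad \mathcal D_0R=-dP+\mu R,\quad \mathcal D_0Z=\mu Z.$$
Here $x=L$ and $Y=T+P+bZ$. We require $d\ne0$, with $b=0$ if $\mu=0$ and $f=0$ if $\mu\neq0$.

**(iv)** $M(c,\delta,\varepsilon)$ has basis $T,Q,P,L,Z$, with
$$[Q,P]=Z,\quad[T,Z]=2Z,\quad\mathcal D_0Q=P,\quad\mathcal D_0P=L,$$
and $\operatorname{ad}T=1+\delta\mathcal D_0+\varepsilon\mathcal D_0^2$ on $\operatorname{span}\{Q,P,L\}$. Here $x=Q+cZ$ and $Y=T$.

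### 3.3 Homogeneous spaces

Suppose every root has $\alpha=0$ or $\operatorname{Re}\alpha<0$, as in (i) and (ii). Then $\mathfrak g^-$ is the sum of the root spaces of the second kind. It is a nilpotent ideal on which $\mathcal D$ is invertible.

Let $x_0$ be the part of $x$ with $\alpha=0$. Working down the lower central series of $\mathfrak g^-$, we find $n_0\in G^-$ with $\operatorname{Ad}(n_0)(\mathcal D_0-x)=\mathcal D_0-x_0$ in $\hat{\mathfrak g}$. The change of variable $g\mapsto n_0g$ turns the system into
$$\dot g=\mathcal X_0(g)-x_0g+gx+u\,gY,\tag{3}$$
where $\mathcal X_0$ is the linear field of $\mathcal D_0$. It turns the cosets of $G^0$ into those of the subgroup with Lie algebra $\mathbb RT+\sum_\lambda\mathfrak n_{\lambda,0}$.

**The system $J_n$.** With $g=\exp(\sum z_jZ_j)\exp(sT+pP)$, equation (3) reads
$$\dot s=u,\qquad\dot p=u-p,\qquad \dot z_0=e^s-1,\qquad \dot z_j=-jz_j+e^sF_j(p)\quad(j\ge1).$$
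The space $G^0\backslash G$ has coordinates $p$ and $\zeta_j=e^{p-s}z_j$, $1\le j\le n$. In them the control field is $\partial/\partial p$, and
$$\dot\zeta_j=-(p+j)\zeta_j+e^pF_j(p).\tag{4}$$

**The system $K$.** With $g=\exp(qQ)\exp(zZ+\omega W)\exp(sT+pP)$, we get $\dot s=u$, $\dot p=u-p$, $\dot q=e^s-1$ and
$$\dot z=-z+(p+c_1)e^s,\qquad \dot\omega=-\omega-ze^s+c_2e^{2s}.\tag{5}$$
The space $G^0\backslash G$ has coordinates $p$, $\zeta=e^{p-s}z$ and $\eta=e^{2(p-s)}\omega$, with
$$\dot\zeta=-(p+1)\zeta+(p+c_1)e^p,\qquad\dot\eta=-(2p+1)\eta-\zeta e^p+c_2e^{2p}.\tag{6}$$

## 4 Controllability

### 4.1 Dimension at most five

The next theorem summarizes the classification. Its proof is divided into the six propositions that follow.

**4.1 Theorem:** *Let $G$ be simply connected, nonnilpotent and solvable, with $\dim G\le5$. A one-input system $\Sigma(\mathcal X,Y)$ on $G$ is controllable if and only if it satisfies the LARC and (S), and neither it nor any of its quotients is equivalent to one of the following:*

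1. *$J_1(c_1)$ with $c_1\ge1$;*
2. *$J_2(c_1,c_2)$ with $p^2/2+c_1p+c_2\ge0$ for all $p\ge-2$;*
3. *$K(c_1,c_2)$ with $c_2\le\min\{0,2c_1-1\}$;*
4. *$B(\mu,d,b,f)$ with $\mu^2\ge4d$ and $f\le0$;*
5. *$M(c,\delta,\varepsilon)$ with $c\ge0$ and $c+\varepsilon\ge0$.*

*In particular, in these dimensions controllability is a semialgebraic condition, defined over $\mathbb Q$, on the structure constants and the entries of $\mathcal D$ and $Y$.*

#### 4.1.1 The quotient $G/[N,N]$

This preliminary step adapts Brammer's convexity argument [5].

**4.2 Proposition:** *The quotient on $G/[N,N]$ is controllable if and only if (S) holds.*

**Proof:** The quotient is $\dot s=u$, $\dot v=\mathcal Dv+\Lambda_s\xi$. The closure of its reachable set is $\mathbb R\times C$ with $C$ convex, and for $\ell\in V^*$,
$$\sup_C\ell=\int_0^\infty\sup_s\Gamma_\ell(t,s)\,dt,\qquad\Gamma_\ell(t,s)=\ell(e^{t\mathcal D}\Lambda_s\xi).\tag{7}$$
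The integrand is nonnegative because $\Lambda_0=0$. Time reversal replaces $\mathcal D$ by $-\mathcal D$ and preserves (S).

*Necessity.* A root with $\lambda\ne0$ gives a real or complex linear coordinate $v_1$ with $\dot v_1=\alpha v_1+e^{\lambda s}-1$. We may assume $\operatorname{Re}\alpha\le0$. If (S1) fails, then either $v_1$ is bounded on $C$, or $\alpha=0$ and $\operatorname{Re}v_1\le0$ on $C$. If (S2) fails with $\lambda\neq0$, then $v_1\ge1/\alpha$ on $C$.

Suppose (S2) fails with $\lambda=0$ and $\alpha<0$. Choose $\ell$ supported on $V_{0,\alpha}$ that vanishes on $\theta^2V+\theta(\mathcal D-\alpha)V$ and has $\ell(\theta\xi)=-2$. This is possible by nilpotency and cyclicity. Then $\Gamma_\ell=e^{\alpha t}(\pi(t)s-s^2)$ for a polynomial $\pi$, so (7) is finite.

Suppose (S3) fails, and let $\chi$ be the characteristic polynomial of $\theta$ on $V/\mathcal DV$. By cyclicity, every real solution of $\chi(d/ds)h'=0$ with $h(0)=0$ has the form $\ell(\Lambda_s\xi)$ with $\ell\mathcal D=0$. Then $\ell(\dot v)=h(s)$, so it suffices to find a nonzero solution $h\ge0$.

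- For two real eigenvalues $\lambda,\lambda'$, take $h'=(e^{\lambda s}-e^{\lambda's})/(\lambda-\lambda')$, or $h'=se^{\lambda s}$ if they coincide.
- For a nonreal eigenvalue $\tau\lambda+i\nu$ with $0\le\tau\le1$, take $h=\tau e^{\lambda s}+1-\tau-e^{\tau\lambda s}\cos\nu s$.

*Sufficiency.* We use an elementary fact. As $t\to+\infty$, a nonzero real exponential polynomial equals $t^ke^{rt}(\Pi(t)+o(1))$, where $\Pi$ is a nonzero trigonometric sum. Suppose the function is nonpositive, or is bounded above while $t^ke^{rt}\to\infty$. Then $\Pi\le0$ by almost periodicity, so its constant term is negative. The analogous statement holds at $-\infty$.

Assume (S), and suppose (7) is finite for some $\ell\ne0$. By cyclicity, $\Gamma_\ell\not\equiv0$.

First let $\ell e^{t\mathcal D}\to0$ as $t\to\infty$. By (S1), $\Gamma_\ell$ has no nonzero imaginary exponent in $s$. Hence its leading order $s^ke^{rs}$ is unbounded at one end of the $s$-axis, where we choose $r\ne0$ if possible. For almost every $t>0$, the function $\Gamma_\ell(t,\cdot)$ is bounded above. So the coefficient of $s^ke^{rs}$ is a nonzero exponential polynomial in $t$ of constant sign on $t>0$, and $k\ge2$ if $r=0$. This coefficient has a real exponent $\alpha<0$. Thus $\theta\ne0$ on $V_{r,\alpha}$, contradicting (S2).

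Otherwise $\|\ell e^{t\mathcal D}\|$ is bounded away from zero for $t\ge0$. The tails of (7) tend to zero, so every limit point of $\ell e^{t\mathcal D}/\|\ell e^{t\mathcal D}\|$ belongs to the cone
$$\{\ell':\Gamma_{\ell'}(t,s)\le0\text{ for all }t\ge0,\ s\in\mathbb R\}.$$
This cone is closed, convex, pointed and invariant under $e^{t\mathcal D}$ for $t\ge0$. By the Perron–Frobenius theorem it contains a real eigenvector $\ell'$ of $\mathcal D$.

The function $h(s)=\ell'(\Lambda_s\xi)$ is nonzero and nonpositive. By (S), $h'$ is the sum of at most one term $ae^{rs}$ with $r$ real, and of oscillating terms whose exponents have real parts outside the closed interval between $0$ and $r$. (Take $r=0$ if there is no real term.) Any oscillating term would make $h$ unbounded above, so $h'=ae^{rs}$. Since $h$ has a maximum at $0$, we get $h=0$, a contradiction.

Hence $C=V$, and the same holds in reversed time. $\square$

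**Remark:** In dimension three the nilradical is abelian, so under the LARC the drift decides controllability, as in [2]. One controllable case is missing from Theorem 4.1(4) of the arXiv version of [2], namely $\theta=1$ with $\mathcal D|_{\mathfrak n}$ nilpotent and nonzero. The system $\dot s=u$, $\dot q=e^s-1$, $\dot p=q$ is controllable by Theorem 2.1.

For the rest of Section 4.1 we assume (S). A nonabelian nilradical of dimension at most four is the Heisenberg algebra $\mathfrak h$, the algebra $\mathfrak h\oplus\mathbb RL$, or the Engel algebra. Let $U$ be $\mathfrak n$ modulo its center in the first two cases, and let $U=V$ in the third. Thus $\dim U=2$. In the Engel case, the centralizer of $[\mathfrak n,\mathfrak n]$ gives an invariant line in $U$, so the roots are real.

When $L$ is present, we choose it in the center of $\mathfrak n$ and in a root space. Its root is real. If this root differs from that of $[\mathfrak n,\mathfrak n]$, then $\mathbb RL$ is a $\mathcal D$-invariant ideal of $\mathfrak g$.

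By (S2), every real root of $V$ has a zero entry. By (S3), at most one distinct real root has $\alpha=0$. After rescaling $Y$ and $\mathcal D$, there remain four possibilities for the roots of $U$.

#### 4.1.2 The case of roots $(0,-1)$ and $(1,0)$

If $\mathfrak n$ is $\mathfrak h$ or the Engel algebra, all root spaces are lines and $\mathfrak n_{0,0}=0$. In Lemma 3.1 put $P=y$, and let $Q$ be the $(1,0)$-component of $x$. Both are nonzero by cyclicity. Put $Z=[P,Q]$.

For $\mathfrak n=\mathfrak h$ we obtain $J_1$. In the Engel case, $[P,Z]$ and $[Q,Z]$ have different roots and together span a line, so exactly one is nonzero. We obtain $J_2$ or $K$.

The next result is stated for all $n$ because it is used again in Section 4.2.

**4.3 Proposition:** *The system $J_n(c_1,\dots,c_n)$ is noncontrollable if and only if, for some $1\le j\le n$,*
$$\text{there is }m\in\mathbb R\text{ such that }\ e^pF_j(p)\ge m(p+j)\ \text{ for all }p\in\mathbb R.\tag{8}$$
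*Condition (8) implies $F_j\ge0$ on $[-j,\infty)$. For $j=1,2$ the converse holds.*

**Proof:** In $V$ we have $\xi=Z_0-P$, so the LARC and (S) hold. If (8) holds, then (4) shows that $\{\zeta_j\ge m\}$ is forward invariant.

Suppose (8) fails for every $j$. By induction, starting from Proposition 4.2, the quotient by $\mathbb RZ_n$ is controllable. The curve $(p+n,e^pF_n(p))$ lies in no closed half-plane bounded by a line through the origin. Indeed, upper half-planes are excluded by the failure of (8), lower ones by the growth as $p\to+\infty$, and vertical ones trivially. So the origin is interior to the convex hull of the curve.

Hence there are measures with $\mathbb Ep=-n$ and with $\mathbb E\,e^pF_n(p)$ of either sign. Under the corresponding generalized controls, $\dot\zeta_n=\mathbb E\,e^pF_n(p)$. For $j<n$ the equation $\dot\zeta_j=(n-j)\zeta_j+\text{const}$ has an equilibrium. These are cycles of both signs, and Lemma 2.2 applies.

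In (8), letting $p\to-\infty$ gives $m\ge0$, so $F_j\ge0$ on $[-j,\infty)$. For the converse with $j=1$, we have $c_1\ge1$ and take $m=1/e$.

For $j=2$, take $m=0$ if $F_2\ge0$ on $\mathbb R$. Otherwise $h=e^pF_2$ has zeros $r_1<r_2\le-2$ and attains its minimum at some $p_*\in(r_1,r_2)$. Both $h$ and $h'$ vanish at $-\infty$, so Rolle's theorem places the two zeros of $h''$ to the left of $p_*$. The tangent line at $-2$ is therefore increasing and lies below $h$ on $[p_*,\infty)$, hence everywhere. Since $h(-2)\ge0$, we may take $m=h'(-2)$. $\square$

If $\mathfrak n=\mathfrak h\oplus\mathbb RL$, then $Z$ has root $(1,-1)$, which differs from the root of $L$. The quotient by $\mathbb RL$ is some $J_1(c_1)$. If $c_1<1$, the cycles just constructed lift by Lemma 2.3, and the system is controllable.

**4.4 Proposition:** *The system $K(c_1,c_2)$ is controllable if and only if $c_1<1$ and $c_2>\min\{0,2c_1-1\}$.*

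**Proof:** The quotient by $\mathbb RW$ is $J_1(c_1)$, which is controllable exactly when $c_1<1$.

Assume both inequalities. For a measure with $\mathbb Ep=-1/2$, the first equation of (6) has an equilibrium, and there
$$\dot\eta=c_2\,\mathbb Ee^{2p}-2\,\mathbb Ee^p\cdot\mathbb E\big[(p+c_1)e^p\big].$$
Fix $\rho\ge-1/2$. Put almost all the mass at $\rho$, and adjust the mean by a vanishing mass far to the left. The rate tends to $e^{2\rho}(c_2-2\rho-2c_1)$. This is negative for large $\rho$, and positive at $\rho=-1/2$ if $c_2>2c_1-1$. If instead $c_2>0$, put mass $e^{-3\rho/2}$ at $\rho$ and the rest near $-1/2$. The rate then tends to $+\infty$ with $\rho$. So there are cycles of both signs, and Lemma 2.2 applies.

Now let $c_2\le\min\{0,2c_1-1\}$. We need the inequality
$$\sigma(\sigma+k)+2(1-\sigma)\,k\log(1+k)\ge0\qquad(\sigma\le1,\ k>-1).\tag{9}$$
The second term is nonnegative. The first is negative only if $\sigma=-\tau k$ with $0<\tau<1$, and it then equals $-\tau(1-\tau)k^2$. By monotonicity of the integrand,
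$$\frac{\log(1+k)}k=\int_0^1\frac{dt}{1+tk}\ge\frac{\min\{\tau,1-\tau\}}{1+\tau k}.$$
Since $1-\sigma=1+\tau k$, this proves (9).

Along a solution of (5), put
$$w=e^s,\quad r=p+\tfrac12,\quad E=we^{-r},\quad\gamma=c_1-\tfrac12,\quad\beta=\max\{0,-\gamma\}.$$
Let $v\ge0$ solve $\dot v=w-v$ with $v(0)=0$, and put $\tilde z=z-\gamma v$. Then $\dot E=(r-\frac12)E$ and $\dot{\tilde z}=-\tilde z+rw$.

Let $S_1=\max\{E-\tilde z,0\}^2$. Where $\tilde z\le E$,
$$\tilde zw-(\dot S_1+S_1)=\tilde z(\tilde z+w-E)+2(E-\tilde z)\,r\,(w-E).$$
This is nonnegative by (9), with $\sigma=\tilde z/E$ and $k=e^r-1$. Where $\tilde z>E$, the left side is $\tilde zw>0$.

Let $S_2=\beta v^2/2$. Since $\gamma\ge-\beta$ and $c_2\le-2\beta$,
$$\gamma vw-c_2w^2-(\dot S_2+S_2)\ge2\beta(w-v/2)^2\ge0.$$
Adding the two estimates shows that $\Phi=\omega+S_1+S_2$ satisfies $\dot\Phi\le-\Phi$. Hence $\omega\le\max\{\Phi(0),0\}$. This bound depends only on the initial point, so the system is not controllable. $\square$

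#### 4.1.3 The case in which both roots have $\lambda=0$

Since $\mathfrak g$ is not nilpotent, $\mathfrak n=\mathfrak h\oplus\mathbb RL$, and we may take the root of $L$ to be $(1,0)$. Let $\mu$ and $d$ be the trace and determinant of $\mathcal D$ on $U$. By (S3), $d\neq0$. Also $\theta=0$ on $U$, by (S2) if the roots are real and by diagonalizability otherwise.

The root $(0,\mu)$ of $[\mathfrak n,\mathfrak n]$ is not a root of $U$. So $U$ lifts to a sum of root spaces, which commutes with $T$. Let $P$ be the component of $y$ in this sum, and put $R=\mathcal D_0P$, $Z=[P,R]$ and $L=x$. By cyclicity these form a basis of $\mathfrak n$, and the system is $B(\mu,d,b,f)$.

**4.5 Proposition:** *The system $B(\mu,d,b,f)$ is noncontrollable if and only if $\mu^2\ge4d$ and $f\le0$.*

**Proof:** With $g=\exp(lL)\exp(sT)\exp(pP+rR+z_0Z)$, the system is
$$\dot s=u,\quad\dot l=e^s-1,\quad\dot p=u-dr,\quad\dot r=p+\mu r,\quad\dot z_0=\mu z_0+fs+(b-r/2)u.$$
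Put $k=\mu^2/4-d$ and $z=z_0+pr/2+\mu r^2/4$. If $\mu=0$, set $\beta=0$. If $\mu\ne0$, set $\beta=2bd/\mu$ and add $-bp+(\beta-b\mu)r-\beta^2/(2\mu)$ to $z$. Then
$$\dot z=\mu z+fs+\tfrac12\big[(\dot r-\mu r/2+\beta)^2+kr^2\big].$$
The quadratic term is the Heisenberg obstruction of [9]. If $k\ge0$ and $f\le0$, then $\{z-fl\ge0\}$ is forward invariant, because $\mu f=0$ and $e^s-1\ge s$. In the remaining cases we apply Lemma 2.2.

Let $\mu\ne0$ and $k<0$. We may assume $\mu<0$. Then $G^0\backslash G$ has coordinates $(p,r,z)$. For $\psi\in C_c^\infty(0,\tau)$, the trajectory from the identity with $r=\rho e^{\mu t/2}\psi$ returns to $p=r=0$, with
$$z(\tau)=\tfrac12\rho^2e^{\mu\tau}\int(\dot\psi^2+k\psi^2)\,dt+O(\rho)\qquad(\rho\to\infty).$$
The integral takes both signs when $\tau$ is large, so $z(\tau)$ is unbounded on both sides.

Let $\mu=0$. Any smooth periodic $r$ of mean zero determines a periodic $s$ by $\dot s=\ddot r-kr$ and $\langle e^s\rangle=1$. This gives a cycle whose sign is that of
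$$\big\langle fs+\tfrac12(\dot r^2+kr^2)\big\rangle.$$
For $r=\rho\cos\nu t$, this mean is $\rho^2(\nu^2+k)/4+O(\rho)$. So there is always a positive cycle, and there is a negative one if $k<0$.

It remains to treat $k>0$ and $f>0$. Choose a smooth $1$-periodic $s_0$ with $\langle s_0^2\rangle\le1$ and $\langle e^{s_0}\rangle$ arbitrarily large. Put $s=s_0-\log\langle e^{s_0}\rangle$. The periodic solution of $\ddot r-kr=\dot s_0$ satisfies $\langle\dot r^2+kr^2\rangle=\langle s_0\dot r\rangle$, so this quantity is at most $1$. Since $\langle fs\rangle\to-\infty$, we get a negative cycle. $\square$

#### 4.1.4 The case of a double root $(1,0)$

**4.6 Proposition:** *In this case the system is controllable unless it is equivalent to some $M(c,\delta,\varepsilon)$. The latter is noncontrollable if and only if $c\ge0$ and $c+\varepsilon\ge0$.*

**Proof:** By (S3), $\mathcal D$ is a single nilpotent Jordan block on $V_{1,0}$, so $\theta$ is a polynomial in it there. By cyclicity, the $(1,0)$-component $Q$ of $x$ generates this block. Put $P=\mathcal D_0Q$ and $Z=[Q,P]$.

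Let $\mathfrak n$ be $\mathfrak h$ or the Engel algebra. In the second case $W=[Q,Z]\ne0$, because the line of $U$ that centralizes $Z$ is invariant and so equals $\mathbb RP$. In the basis $Y,Q,P,Z$ (and $W$), the matrix of $\mathcal D$ is strictly lower triangular with nonzero subdiagonal entries. So the ad-rank condition holds, and Theorem 2.1 gives controllability.

Let $\mathfrak n=\mathfrak h\oplus\mathbb RL$, where $L$ has root $(0,a)$ with $a\ne0$. Then $\mathfrak g=\mathfrak g^0\oplus\mathbb RL$. The ad-rank condition holds modulo $L$, and $Y\notin\mathfrak g^0$ by the LARC. So it holds on $\mathfrak g$. Theorem 2.1 gives $G_Z\subset\mathcal A$, and Lemma 2.2 applies.

Otherwise $L$ has root $(1,0)$. It spans the only invariant line of the Jordan block, so we may take $L=\mathcal D_0P$. The system is then $M(c,\delta,\varepsilon)$. With $w=e^s$ and $n=\exp(qQ+pP+lL+zZ)$, equation (2) becomes
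$$\dot q=w-1,\qquad\dot p=q+\delta sw,\qquad\dot l=p+(\varepsilon s+\tfrac12\delta^2s^2)w,$$
$$\dot z=c(w^2-1)+\tfrac12\big(\delta qsw-p(w+1)\big).$$
The function $\Phi=z+l+pq/2+q^3/6-(2c+\varepsilon)q$ satisfies
$$\dot\Phi=c(w-1)^2+\varepsilon(w\log w-w+1)+\tfrac12w(q+\delta s)^2.$$
We have $0\le w\log w-w+1\le(w-1)^2$. So if $c\ge0$ and $c+\varepsilon\ge0$, then $\dot\Phi\ge0$ and the system is not controllable.

Conversely, take $w=1+\frac12\cos\nu t$. The constants of integration in $q$ and $p$ can be chosen so that $q,p,l$ are periodic. As $\nu\to0$ we have $q=(2\nu)^{-1}\sin\nu t+O(1)$, so this is a positive cycle for small $\nu$.

Next, a measure with $\mathbb Ew=1$ gives an equilibrium of $(q,p,l)$ with $q=-\delta\,\mathbb E[sw]$. Let $w$ take a fixed value $\rho>1$ and a second value tending to $0$. At the equilibrium, $\dot\Phi$ tends to $c(\rho-1)+\varepsilon\log\rho$. This is negative for large $\rho$ if $c<0$, and for $\rho$ near $1$ if $c+\varepsilon<0$. Lemma 2.2 applies. $\square$

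#### 4.1.5 The case of a nonreal root $(\lambda,\alpha)$ with $\lambda\neq0$

**4.7 Proposition:** *In this case the system is controllable.*

**Proof:** Identify $U$ with $\mathbb C$ so that $\theta$ and $\mathcal D$ act as $\lambda$ and $\alpha$, and $[v,v']=\operatorname{Im}(\bar vv')Z$. The root of $Z$ is $(2\operatorname{Re}\lambda,\mu)$, where $\mu=2\operatorname{Re}\alpha$. We may assume $\mu\le0$. By Lemma 2.2 it suffices to find cycles of both signs.

We use a resonance. Let $s_1$ be $2\pi$-periodic, equal to a small $\epsilon>0$ on an arc and to $-\epsilon$ on the complementary arc. Let $h(s)=e^{\lambda s}+\text{const}$, and let $h_k$ be the Fourier coefficients of $h\circ s_1$. Then $h_1\neq0$. For real $b\ne0$ and $\nu\ne b$ near $b$, the equation $\dot v=ibv+h(s_1(\nu t))$ has the periodic solution
$$v=\sum_k\frac{h_k\,e^{ik\nu t}}{i(k\nu-b)}.$$
Its mean does not depend on $\nu$, and
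$$\langle\operatorname{Im}(\bar vh)\rangle=\sum_k\frac{|h_k|^2}{k\nu-b}\longrightarrow\pm\infty\qquad\text{as }\nu\to b^\pm.\tag{10}$$

*Suppose $\alpha=ib\neq0$.* In suitably scaled exponential coordinates, with $h=e^{\lambda s}-1$, equation (2) reads
$$\dot v=ibv+h(s),\qquad\dot l=al+\int_0^se^{\gamma r}dr,\qquad\dot z=\tfrac12\operatorname{Im}(\bar vh(s))+\ell(v,l)+\psi(s).$$
Here $\ell$ is linear, $\psi$ is continuous, $(\gamma,a)$ is the root of $L$, and $l$ is absent if $\mathfrak n=\mathfrak h$. Choose the arc so that the forcing term of $l$ has mean zero. Then $l$ has a periodic solution of mean zero, and (10) gives cycles of both signs.

*Suppose $\alpha=0$.* Lift $U$ to the sum of its root spaces. The component $x_U$ of $x$ is nonzero by cyclicity. For $v\in U$ we have $\varphi_t(\exp v)=\exp(v-t[x_U,v])$. So $u=0$ gives cycles of both signs.

*Suppose $\mu<0$.* By (S1), $\operatorname{Re}\lambda\ne0$, so $L$ and $Z$ have different roots. By Lemma 2.3 we may assume $\mathfrak n=\mathfrak h$. Normalize $x=1+cZ$. With $g=\exp(v+zZ)\exp(sT)$, equation (3) becomes
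$$\dot s=u,\qquad\dot v=\alpha v+e^{\lambda s},\qquad\dot z=\mu z+\tfrac12\operatorname{Im}(\bar ve^{\lambda s})+c|e^{\lambda s}|^2.$$
Put $u_0=\operatorname{Re}\alpha/\operatorname{Re}\lambda$ and $ib=\alpha-u_0\lambda$. The variables
$$s-u_0t,\qquad e^{-\lambda u_0t}v,\qquad e^{-\mu t}z$$
represent the same point of $G^0\backslash G$. They satisfy the same equations with $(u,\alpha,\mu)$ replaced by $(u-u_0,ib,0)$.

If $b\ne0$, apply (10). If $b=0$, then $\lambda$ is nonreal, so $e^{\lambda s}$ points in every direction. The new variable $v$ can then run around a triangle of area $\rho^2$, in either orientation, in time $O(\rho)$ and with bounded $s$. The new $z$ changes by $\pm\rho^2+O(\rho)$. $\square$

**Proof of Theorem 4.1:** The LARC is necessary, and so is (S) by Proposition 4.2. The five listed families are noncontrollable by Propositions 4.3–4.6. Sufficiency is Proposition 4.2 when $\mathfrak n$ is abelian, and Sections 4.1.2–4.1.5 otherwise.

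For the last assertion, note that $\mathfrak n=\{X:\operatorname{ad}X\text{ is nilpotent}\}$. Solvability, nonnilpotency, the LARC and (S) are first-order conditions on the data over the real field, with rational coefficients. So is the existence of a surjective homomorphism onto a listed model that matches $\mathcal D$ and $Y$ up to nonzero factors. The Tarski–Seidenberg theorem [4] completes the proof. $\square$

### 4.2 Sharpness of dimensions three and five

**4.8 Theorem:** *Let $G_n$ be the $(n+3)$-dimensional group of the model $J_n$, and let $\mathcal X$ be the linear vector field with derivation*
$$\mathcal DT=Z_0,\qquad\mathcal DP=-P+Z_1,\qquad\mathcal DZ_j=-jZ_j.$$

1. *On the four-dimensional group $G_1$, the system $\Sigma(\mathcal X,T+P+\kappa Z_1)$ satisfies the ad-rank condition for every $\kappa$. It is controllable if and only if $\kappa>-1$.*
2. *On the six-dimensional group $G_3$, the system $\Sigma(\mathcal X,T+P+Z_2+\kappa Z_3)$ satisfies the ad-rank condition for every $\kappa\ne0$. It is controllable if and only if $\kappa>\kappa_*$, where $\kappa_*$ is a transcendental number.*
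3. *For every $n\ge3$, the set of $Y$ for which $\Sigma(\mathcal X,Y)$ is controllable on $G_n$ is not semialgebraic, even if arbitrary real coefficients are allowed.*

**Proof:** Conjugation by $\exp\big(\sum_{j\ge1}c_jZ_j/j\big)$ takes $\mathcal D_0-\operatorname{ad}x$ to $\mathcal D_0-\operatorname{ad}Z_0$, which is the stated derivation. It takes $T+P$ to
$$Y_c=T+P-\sum_{j=1}^n\frac{c_j}j\,(Z_j+Z_{j+1}).$$
Thus $\Sigma(\mathcal X,Y_c)$ is equivalent to $J_n(c)$.

The Jordan blocks of $\mathcal D$ are $\operatorname{span}\{T,Z_0\}$, $\operatorname{span}\{P,Z_1\}$ and $\mathbb RZ_j$ for $j\ge2$. Their eigenvalues are distinct, which gives the assertions on the ad-rank condition. Item 1 is Proposition 4.3 with $\kappa=-c_1$.

Now let $n=3$ and $a\ge2$, and take $c=(0,\,-a^2/2,\,a^3/3+\varepsilon)$. Then
$$F_3(p)=\tfrac16(p-a)^2(p+2a)+\varepsilon.$$
Since $F_1(-1)<0$ and $F_2(0)<0$, condition (8) fails for $j=1,2$. It also fails for $j=3$ when $\varepsilon<0$, because $F_3(a)=\varepsilon$.

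For $\varepsilon\ge0$ we have $F_3(-3)>0$. Put
$$h(p)=\frac{e^pF_3(p)}{p+3},\qquad m_-=\sup_{p<-3}h,\qquad m_+=\inf_{p>-3}h.$$
By Proposition 4.3, the system is noncontrollable exactly when $m_-\le m_+$.

On $(-\infty,-3)$, the function $h$ tends to $0$ from above at the left end and to $-\infty$ at the right end. On $(-3,\infty)$ it tends to $+\infty$ at both ends. So $m_->0$, and the two extrema are attained at critical points $p_-<-3<p_+$. Moreover, $m_+-m_-$ is continuous and strictly increasing in $\varepsilon$. It is negative at $\varepsilon=0$, where $m_+=0$. We also have
$$m_+\ge\varepsilon\inf_{p>-3}\frac{e^p}{p+3}=\varepsilon e^{-2},\qquad m_-\le\sup_{p\le-2a}\tfrac16e^p(p-a)^2=\tfrac32a^2e^{-2a}.$$
Hence $m_+-m_-$ has a unique zero $\varepsilon_*(a)$. The system is controllable if and only if $\varepsilon<\varepsilon_*(a)$, and
$$0<\varepsilon_*(a)\le\tfrac32a^2e^{2-2a}.\tag{11}$$

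For $a=2$ we have $Y_c=T+P+Z_2+\kappa Z_3$ with $\kappa=1/9-\varepsilon/3$. So $\kappa_*=1/9-\varepsilon_*(2)/3$. Suppose $\varepsilon=\varepsilon_*(2)$ were algebraic. The points $p_\pm$ are roots of the nonzero polynomial $(p+3)(F_3+F_3')-F_3$, so they would be algebraic. The equality $h(p_-)=h(p_+)\ne0$ would then make $e^{p_+-p_-}$ algebraic. This contradicts the Hermite–Lindemann theorem, by which $e^z$ is transcendental for every nonzero algebraic $z$. Item 2 follows.

For $n>3$, define $c_4,\dots,c_n$ recursively by $F_j(-j)=-1$. These are polynomial functions of $(a,\varepsilon)$, and (8) fails for every $j\ge4$. So the threshold is still $\varepsilon_*(a)$. If the set in item 3 were semialgebraic, then $1/\varepsilon_*$ would be a semialgebraic function on $[2,\infty)$. Such a function is bounded by a power of $a$ for large $a$ [4, Section 2.6], which contradicts (11). $\square$

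## References

1. V. I. Arnold, *Algebraic unsolvability of the problem of Lyapunov stability and the problem of topological classification of singular points of an analytic system of differential equations*, Funct. Anal. Appl. 4 (1970).
2. V. Ayala and A. Da Silva, *On the characterization of the controllability property for linear control systems on nonnilpotent, solvable three-dimensional Lie groups*, arXiv:1804.09563.
3. V. Ayala and J. Tirao, *Linear control systems on Lie groups and controllability*, Proc. Sympos. Pure Math. 64 (1999).
4. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
5. R. F. Brammer, *Controllability in linear autonomous systems with positive controllers*, SIAM J. Control 10 (1972).
6. A. Da Silva, *Controllability of linear systems on solvable Lie groups*, SIAM J. Control Optim. 54 (2016).
7. A. Da Silva, *Open reachable sets and control sets for linear control systems on Lie groups*, arXiv:2612.26591.
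8. A. Da Silva, L. Grama and A. Otero Robles, *Control sets of one-input linear control systems on solvable, nonnilpotent 3D Lie groups*, arXiv:2310.02176.
9. M. Dath and P. Jouan, *Controllability of linear systems on low dimensional nilpotent and solvable Lie groups*, J. Dyn. Control Syst. 22 (2016).
10. P. Jouan, *Equivalence of control systems with linear systems on Lie groups and homogeneous spaces*, ESAIM Control Optim. Calc. Var. 16 (2010).
11. V. Jurdjevic, *Geometric Control Theory*, Cambridge University Press, 1997.
12. L. Markus, *Controllability of multi-trajectories on Lie groups*, Lecture Notes in Math. 898, Springer, 1981.
13. Yu. L. Sachkov, *Classification of controllable systems on low-dimensional solvable Lie groups*, J. Dyn. Control Syst. 6 (2000).
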